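# A Short Proof of the Oracle Property of the Weighted Mnet Estimator for Twice Differentiable Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Mnet penalty adds a weighted concave penalty to a weighted ridge penalty in order to select among correlated covariates. The main theorem of Kim [2014] says that, for a twice differentiable convex loss, the resulting estimator coincides with the oracle weighted ridge estimator with probability tending to one. The original proof has two lemmas and four cases. We give a short proof based on one observation: a sufficiently wide downward parabola, with its vertex far enough out on the flat part of the penalty, stays below the penalty. The argument gives an explicit finite sample inequality and does not require the weights to be bounded above.

**Keywords:** weighted Mnet penalty, oracle ridge estimator, global minimizer, quadratic minorant

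# Chapter 1. Introduction

## 1.1 Overview

High dimensional regression with correlated covariates calls for both selection and shrinkage. Concave penalties, such as the SCAD of Fan and Li [2001] and the minimax concave penalty (MCP) of Zhang [2010], select variables and leave large coefficients unshrunk. A ridge term stabilizes the fit, as in the elastic net of Zou and Hastie [2005]. The Mnet of Huang et al. [2016] joins the MCP to a ridge term, and Kim and Jeon [2014] put weights in both parts.

Kim [2014, Theorem 2] gave the oracle property of the weighted Mnet estimator for twice differentiable convex losses. The difficulty is that the theorem concerns the global minimizer over a parameter set, while the penalty may be more concave than the loss is convex. Checking stationarity is therefore not enough.

This paper makes three contributions.

- We prove the oracle property by adding two inequalities, one for the smooth part of the objective and one for the concave penalty. A single scalar bound, valid on the whole real line, replaces the four cases of the original proof. No external result beyond elementary calculus is used.
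- We show that the objective grows quadratically away from the oracle ridge estimator, on an explicit event.
- We make explicit two conventions on which the original proof relies, and show by examples that the theorem is false without them.

## 1.2 Outline of the paper

Chapter 2 reviews earlier proofs of global optimality. Chapter 3 gives the definitions, conditions and theorems, and Chapter 4 concludes. The proofs and examples are in the Appendix.

# Chapter 2. Literature Review: Global Optimality of Oracle Estimators

## 2.1 Sparse regularization methods

Kim et al. [2008] proved that the oracle least squares estimator is asymptotically the global SCAD solution when $p\le n$. Kwon and Kim [2012] obtained the corresponding result for likelihoods. Kim and Kwon [2012] studied uniqueness of local minimizers, and Zhang and Zhang [2012] developed a general theory of global and sparse local solutions for the squared loss.

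For generalized linear models, Fan and Lv [2011] proved optimality over sparse vectors. They assume either that the curvature of the loss dominates the concavity of the penalty, or that the true model beats its competitors by a given margin. The primal-dual witness argument of Loh and Wainwright [2017] also requires enough curvature relative to the concavity. The theorem considered here makes neither assumption.

Soubies et al. [2015] derived a penalty of MCP form from the convex envelope of the $l_0$ penalty plus a quadratic. Carlsson et al. [2018] used this quadratic envelope, with an analysis of stationary points, to identify the global MCP solution with the oracle solution for the squared loss. The parabolas in our proof are the ones that generate this envelope, so the family itself is not new. We place them under an arbitrary penalty of the class considered, and choose their width to suit the loss.

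## 2.2 Penalties for highly correlated covariates

For the squared loss, Huang et al. [2016] proved the oracle property of the Mnet, Huang et al. [2011] that of the sparse Laplacian estimator, and Kim and Jeon [2014] that of the weighted Mnet.

The closest work is Kim [2014]. Its two lemmas bound the change in the oracle estimator, and in its gradient, caused by the ridge term. A Taylor expansion then reduces the problem to single coordinates. These are classified as signal or noise and as small or large, and each of the four classes has its own estimate. We keep the Taylor expansion and the comparison of the two oracle estimators, which we derive in a few lines. The distinction between small and large coordinates disappears.

# Chapter 3. Theoretical Properties: Weighted Mnet Penalty for Twice Differentiable Convex Losses

## 3.1 Definition of the estimator

Let $\mathcal L(\beta)=n^{-1}\sum_{i=1}^n l(y_i,\mathbf x_i'\beta)$, where $l$ is convex and twice differentiable in its second argument, and let $H(\beta)$ be the Hessian of $\mathcal L$. Take $\lambda_1>0$, $\lambda_2\ge0$ and positive weights $w_j$. Write $W=\operatorname{diag}(w_1,\dots,w_p)$, $w^*=\max_jw_j$ and $c_j=(1+\lambda_2)w_j$. Define

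$$
Q(\beta)=\mathcal L(\beta)+\lambda_2\beta'W\beta,\qquad
P(\beta)=\sum_{j=1}^pJ_{\lambda_1}(c_j|\beta_j|),\qquad C=Q+P .
$$

The weighted Mnet estimator is

$$
\hat\beta^{wM}=(1+\lambda_2)\operatorname*{argmin}_{\beta\in\Theta}C(\beta),
$$

where the penalty $J_{\lambda_1}$ and the set $\Theta$ are specified in Section 3.3.2. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 3.2 Comparison with the Laplacian penalty

For completeness we include the other theorem of Kim [2014], which is not needed for the oracle property. Let $\tilde{\mathcal L}$ be the second order Taylor polynomial of $\mathcal L$ at a point $\beta^c$.

**Theorem 1.** *Suppose that $A=H(\beta^c)$ is nonsingular and $w_k=\sum_l|A_{kl}|$. Let $Lp(\beta:A)=\beta'(W-A)\beta$ be the Laplacian penalty. For $\lambda\ge0$,*

$$
\operatorname*{argmin}_\beta\Big\{\tilde{\mathcal L}(\beta)+\frac{\lambda}{2(1+\lambda)}Lp(\beta:A)\Big\}
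=(1+\lambda)\operatorname*{argmin}_\beta\Big\{\tilde{\mathcal L}(\beta)+\frac\lambda2\beta'W\beta\Big\}.
$$

## 3.3 Oracle property

### 3.3.1 Oracle weighted ridge estimator

Let $\sigma(\beta)=\{j:\beta_j\ne0\}$, and let $\mathcal A\neq\emptyset$ be the support of the true coefficient vector. The oracle ridge and oracle weighted ridge estimators are

$$
\hat\beta^o(\lambda_2)=\operatorname*{argmin}_{\sigma(\beta)\subset\mathcal A}Q(\beta),\qquad
\hat\beta^{ow}(\lambda_2)=(1+\lambda_2)\hat\beta^o(\lambda_2).
$$

We abbreviate

$$
u=\hat\beta^o(0),\qquad b=\hat\beta^o(\lambda_2),\qquad \nabla^*=\max_{j\notin\mathcal A}|\nabla_j\mathcal L(u)|.
$$

Thus $u$ is the unpenalized oracle estimator, written $\hat\beta^o$ in Kim [2014].

### 3.3.2 Oracle property

The following conditions are those of Kim [2014]. The positive constants $a,\rho_*,\rho^*$ do not depend on $n$, and $x\ll y$ means that $x/y\to0$ in probability.

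**A1.** The penalty is $J_\lambda(t)=\int_0^t\dot J_\lambda$, where $\dot J_\lambda$ is continuous and nonincreasing on $(0,\infty)$. It satisfies $\dot J_\lambda(0+)=\lambda$ and $\dot J_\lambda(t)\ge(\lambda-t/a)_+$, and it vanishes for $t\ge a\lambda$.

**A2.** For some positive integer $s$, both $b$ and $(1+\lambda_2)b$ belong to

$$
\Theta=\{\beta:\ |\sigma(\beta)|\le s,\ \ \rho_*I\preceq H(\beta)_{\sigma(\beta)\cup\mathcal A}\preceq\rho^*I\},
$$

where the subscript denotes a principal submatrix.

**A3.**

1. $\min_{j\in\mathcal A}|u_j|\gg\lambda_1\gg\sqrt{\log p/n}$.
2. $\nabla^*=O_p(\sqrt{\log p/n})$.
3. $\lambda_2w^*\|u\|\ll\lambda_1$.

The original proof uses these conditions with two tacit conventions, and we read them in the same way.

First, the eigenvalue bounds of A2 also apply at the intermediate points of its Taylor expansions. We need only the resulting inequalities

$$
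\mathcal L(\beta)\ge\mathcal L(\gamma)+\nabla\mathcal L(\gamma)'(\beta-\gamma)+\frac{\rho_*}2\|\beta-\gamma\|^2
\quad\text{for }\gamma=b,\ \beta\in\Theta\ \text{ and for }\gamma=u,\ \beta=b,
\tag{3.1}
$$

$$
|\nabla_j\mathcal L(b)-\nabla_j\mathcal L(u)|\le\rho^*\|b-u\|\quad\text{for }j\notin\mathcal A .
\tag{3.2}
$$

These are Taylor's formula and the mean value theorem, with the Hessian replaced by its bound. They are the same three expansions to which Kim [2014] applies A2: at the start of the proof of Theorem 2, in Lemma 2 and in Lemma 1.

Second, the weights do not degenerate to zero:

$$
\min_jc_j\ge c\quad\text{for a constant }c>0 .
\tag{3.3}
$$

The original proof uses this in its first and third cases. The weights proposed in Section 3.2 of that work are at least one, so for them $c=1$.

The examples in the Appendix show that the theorem fails if any one of (3.1), (3.2) and (3.3) is dropped.

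**Theorem 2.** *Under A1–A3, read as above, with probability tending to one $b$ is the unique minimizer of $C$ over $\Theta$. In particular,*

$$
\Pr\{\hat\beta^{wM}=\hat\beta^{ow}(\lambda_2)\}\to1 .
$$

*More precisely, let $K=\max\{2a/c,\ 2\sqrt{a/\rho_*}\}$ and $\delta=4\lambda_2w^*\|u\|/\rho_*$. On the event*

$$
\min_{j\in\mathcal A}|u_j|\ge K\lambda_1+\delta,\qquad \nabla^*+\rho^*\delta\le a\lambda_1/K,
\tag{3.4}
$$

*whose probability tends to one, we have*

$$
C(\beta)-C(b)\ge\frac{\rho_*}4\|\beta-b\|^2\quad\text{for all }\beta\in\Theta .
\tag{3.5}
$$

**Remark.** The largest weight enters only through $\delta$, which A3 controls. The second and third cases of the original proof also treat $(1+\lambda_2)w^*$ as bounded. This matters for weights such as $w_j=1+\sum_{k\ne j}|\operatorname{corr}(\mathbf x^j,\mathbf x^k)|$, built from the correlations between covariates, which can diverge with $p$.

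# Chapter 4. Concluding remarks

The proof works because the penalty can be bounded below by parabolas of any sufficiently large width. A parabola of height $h$ and half-width $r$ has slope $2h/r$ at its foot and quadratic coefficient $h/r^2$. Here $h$ is of order $\lambda_1^2$. When $r$ is a large constant multiple of $\lambda_1$, the quadratic coefficient falls below the curvature of the loss, while the slope is still of order $\lambda_1$ and dominates the noise.

The only properties of the penalty that we use are $J_{\lambda_1}(0)=0$ and

$$
h\min\{1,t/(a\lambda_1)\}\le J_{\lambda_1}(t)\le h\qquad\text{for some }h\in[a\lambda_1^2/2,\ a\lambda_1^2].
$$

Hence Theorem 2 also holds for the capped $l_1$ penalty $\min\{\lambda_1t,a\lambda_1^2\}$ and the $l_0$ penalty $a\lambda_1^2I(t\ne0)$, neither of which satisfies A1.

# Appendix

## Proof of Theorem 1

Up to a constant, $\tilde{\mathcal L}(\beta)=v'\beta+\beta'A\beta/2$ for some vector $v$. The matrix $A$ is positive semidefinite and nonsingular, so $M=A+\lambda W$ is positive definite. Up to constants, the two objectives are

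$$
v'\beta+\frac{\beta'M\beta}{2(1+\lambda)}\qquad\text{and}\qquad v'\beta+\frac{\beta'M\beta}2 .
$$

Their minimizers are $-(1+\lambda)M^{-1}v$ and $-M^{-1}v$. This is the rescaling calculation of Zou and Hastie [2005], with $W$ in place of the identity. ∎

## Proof of Theorem 2

By A3, both $\delta$ and $\nabla^*$ are $o_p(\lambda_1)$, and $\min_{j\in\mathcal A}|u_j|\gg\lambda_1$. So (3.4) has probability tending to one, and we work on this event. Put $r=K\lambda_1$ and $h=J_{\lambda_1}(a\lambda_1)$. Integrating $\lambda_1-t/a\le\dot J_{\lambda_1}(t)\le\lambda_1$ gives $a\lambda_1^2/2\le h\le a\lambda_1^2$. Fix $\beta\in\Theta$.

*The smooth part.* The ridge term is convex, so (3.1) also holds with $Q$ in place of $\mathcal L$. The definitions of $b$ and $u$ give $Q(b)\le Q(u)$ and $\nabla\mathcal L(u)'(b-u)=0$. Hence

$$
0\ge Q(b)-Q(u)\ge2\lambda_2u'W(b-u)+\frac{\rho_*}2\|b-u\|^2,
$$

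and the Cauchy–Schwarz inequality yields $\|b-u\|\le\delta$.

For $j\in\mathcal A$ we therefore have $|b_j|\ge r$ by (3.4), and $\nabla_jQ(b)=0$ by the definition of $b$. For $j\notin\mathcal A$ we have $b_j=0$, so (3.2) and (3.4) give $|\nabla_jQ(b)|=|\nabla_j\mathcal L(b)|\le a\lambda_1/K\le2h/r$. Now (3.1), applied to $Q$ at $\gamma=b$, gives

$$
Q(\beta)-Q(b)\ge\frac{\rho_*}2\|\beta-b\|^2-\frac{2h}r\sum_{j\notin\mathcal A}|\beta_j| .
\tag{I}
$$

*The penalty.* The function $J_{\lambda_1}$ is concave, vanishes at $0$ and equals $h$ on $[a\lambda_1,\infty)$. Also $c_jr\ge2a\lambda_1$. Take any real $t$ and any $z$ with $|z|\ge r$, and put $x=|t-z|/r$, so that $1-x\le|t|/r$. Then

$$
J_{\lambda_1}(c_j|t|)\ \ge\ h\min\{1,\,2|t|/r\}\ \ge\ h\min\{1,\,2(1-x)\}\ \ge\ h(1-x^2)\ =\ h-\frac h{r^2}(t-z)^2 .
$$

Apply this with $t=\beta_j$. For $j\in\mathcal A$ take $z=b_j$. For $j\notin\mathcal A$ take $z=\pm r$ with $z\beta_j\ge0$, so that the right side equals $2h|\beta_j|/r-h\beta_j^2/r^2$. Summing over $j$ and using $P(b)=h|\mathcal A|$, we get

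$$
P(\beta)-P(b)\ge\frac{2h}r\sum_{j\notin\mathcal A}|\beta_j|-\frac h{r^2}\|\beta-b\|^2 .
\tag{II}
$$

Add (I) and (II). The sums cancel and $h/r^2\le a/K^2\le\rho_*/4$, which proves (3.5). Since $b\in\Theta$, it is the unique minimizer of $C$ over $\Theta$, and $\hat\beta^{wM}=(1+\lambda_2)b=\hat\beta^{ow}(\lambda_2)$. ∎

## Examples for the conventions of Section 3.3.2

These examples are not used in the proofs. Take $p=s=2$, $\mathcal A=\{1\}$, $\rho_*=1/2$, $\rho^*=2$, $\lambda_1=n^{-1/4}$ and the MCP with $a=1$. Each $\mathcal L$ below is a sum of twice differentiable convex functions of linear forms in $\beta$, and has $u=(1,0)'$. In each example A1 and A3 hold, $b$ and $(1+\lambda_2)b$ lie in $\Theta$, and two of (3.1)–(3.3) hold. Nevertheless the conclusion of Theorem 2 fails.

**Example 1 (without (3.1)).** Let $\lambda_2=0$, $W=I$ and

$$
\mathcal L(\beta)=\int_1^{\beta_1}(\beta_1-t)(2t-1)^{2n}\,dt+\frac{\beta_2^2}2 .
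$$

Then $b=u$ and $H(0)=H(b)=I$, so $0$ and $b$ both lie in $\Theta$. However, $C(0)=1/(4n+2)<1/(2\sqrt n)=C(b)$.

**Example 2 (without (3.2)).** Let $\psi(0)=\psi'(0)=0$, with $\psi''(x)=\sin^2(2\pi x)$ on $[0,1/2]$ and $\psi''=0$ elsewhere. Thus $\psi'=1/4$ on $[1/2,\infty)$. Let $\lambda_2=1/n$, $W=I$ and

$$
\mathcal L(\beta)=\frac{(\beta_1-1)^2+\beta_2^2}2+n^{-2}\psi\big(n(1-\beta_1)+n^2\beta_2\big).
$$

Everywhere $H\succeq I$ and $H_{11}\le2$, so (3.1) holds and $\Theta$ contains the line $\beta_2=0$. We find $b_1=(n+1/4)/(n+2)$, for which $n(1-b_1)>1/2$. Hence $H=I$ near $b$, and $b$ is interior to $\Theta$. The derivative of $C$ at $b$ in the direction $(0,-1)'$ is $-1/4+(1+1/n)\lambda_1$, which is negative for large $n$.

**Example 3 (without (3.3)).** Let $\lambda_2=0$, $W=\operatorname{diag}(1,1/n)$ and

$$
\mathcal L(\beta)=\frac{(\beta_1-1)^2+(\beta_2-Z/\sqrt n)^2}2,\qquad Z\sim N(0,1).
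$$

Then $\Theta=\mathbb R^2$ and $b=u$. The derivative of $C$ at $b$ in the direction $(0,\operatorname{sign}Z)'$ is $-|Z|n^{-1/2}+n^{-5/4}$, which is negative with probability tending to one.

# References

M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283, 2018.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

J. Fan and J. Lv. Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory*, 57:5467–5484, 2011.

J. Huang, S. Ma, H. Li, and C.-H. Zhang. The sparse Laplacian shrinkage estimator for high-dimensional regression. *Annals of Statistics*, 39:2021–2046, 2011.

J. Huang, P. Breheny, S. Lee, S. Ma, and C.-H. Zhang. The Mnet method for variable selection. *Statistica Sinica*, 26:903–923, 2016.

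J. Kim. *Weighted Mnet Penalty for Twice Differentiable Convex Losses on High Dimensions*. PhD thesis, Seoul National University, 2014.

Y. Kim, H. Choi, and H.-S. Oh. Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association*, 103:1665–1673, 2008.

Y. Kim and J. Jeon. Weighted Mnet penalty for highly correlated. Department of Statistics, Seoul National University, 2014. As cited in Kim [2014].

Y. Kim and S. Kwon. Global optimality of nonconvex penalized estimators. *Biometrika*, 99:315–325, 2012.

S. Kwon and Y. Kim. Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statistica Sinica*, 22:629–653, 2012.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45:2455–2482, 2017.

E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 8:1607–1639, 2015.

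C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38:894–942, 2010.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27:576–593, 2012.

H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, 67:301–320, 2005.
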